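\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\II}{\mathbb I}
\newcommand{\BB}{\mathcal B}
\newcommand{\td}[1]{|#1|_{\TT}}
\newcommand{\Rea}{\operatorname{Re}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Minimax estimation for the bivariate additive model with long-memory errors when the noise level vanishes on curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the periodic bivariate additive model in random design, with heteroskedastic long-memory errors whose known scale $\sigma(t,x)$ has simple zeros along curves. Almost surely no observation is noiseless. Yet the global $L^2$-risk over a Besov ball can be polynomially smaller than the parametric rate $1/N$, and its order is decided by the arithmetic and the dynamics of the zero set. For zeros along any finite family of lines parallel to the diagonal, we find the minimax risk up to a constant factor. For two lines at offset $\rho$ and smoothness $s>1$, it is $\ln(N)/N$ if $\rho$ is rational, and otherwise its exponent is an explicit function of $s$ and the Diophantine type of $\rho$. Two curved branches define a circle diffeomorphism, and we find the exponent when this map has finite order, has a Diophantine rotation number, or has hyperbolic periodic orbits. For $s=2$, the classical exponent $4/5$ becomes, respectively, $1$, $32/27$ (for almost every rotation number) and $4/3$. None of the rates involves the long-memory parameter.\\

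\noindent{\bf AMS Subject Classification: 62G05, 62G08, 62G20, 37E10}
\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
y_i=U(t_i,x_i)+\sigma(t_i,x_i)\varepsilon_i,\qquad U(t,x)=\beta_o+f(t)+g(x),\qquad i=1,\dots,N,
\end{equation}
together with the i.i.d.\ design points $X_i=(t_i,x_i)$. The functions $f$ and $g$ are unknown and have mean zero on the circle $\TT=\mathbb R/\mathbb Z$. The scale $\sigma$ is known, and $\{\varepsilon_i\}$ is a stationary Gaussian sequence which may have long memory, $\operatorname{Var}(\sum_{i\le N}\varepsilon_i)\asymp N^{2-\alpha}$ with $0<\alpha\le1$. We wish to recover $U$ in $L^2(\TT^2)$, which amounts to recovering $\beta_o$, $f$ and $g$.

Benhaddou and Liu (2022) report for this model the rate $N^{-2s/(2s+1)}\vee N^{-\alpha}$, up to logarithms, where $s$ is the smaller of the two smoothness indices. They give particular attention to polynomial $\sigma$, and they require $\sigma$ to be bounded away from zero. We ask what happens when the polynomial has zeros. A basic example is
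\begin{equation}\label{example}
\sigma(t,x)=|\cos 2\pi(t-x)-c\,|,\qquad c=\cos\pi\rho,\quad 0<\rho<1,
\end{equation}
which vanishes on the two lines $t-x=\pm\rho/2$. In univariate regression, zeros cannot improve on $N^{-2s/(2s+1)}$, since the usual lower bound can be run on any interval where $\sigma$ stays positive. The additive model is different. A curve has no area, but it can pass through every value of $t$ and every value of $x$, and then no perturbation of $f$ or $g$ can avoid it.

The rate $N^{-2s/(2s+1)}$ for additive models goes back to Stone (1985). Later work covers components of unequal smoothness (van de Geer and Muro (2014)), asymptotic equivalence (Jirak, Meister and Rohde (2026)) and unknown dependent designs (Ferrere, Gamboa and Loubes (2026)). Long memory in random design was treated by Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009). The closest statistical result that we know is due to Efromovich (2013). For independent errors and bounded $\ln\sigma$, he shows that the sharp constant for estimating $f$ is governed by
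\[
\int\frac{dt}{h_1(t)\,\EE[\sigma^{-2}(X_1)\mid t_1=t]},
\]
where $h_1$ is the density of $t_1$. In our setting this integral is zero, and the question becomes one of rates. Ga\"iffas (2005) studies a related degeneracy, that of the design density at one point, and its effect on the pointwise rate.

Additive functions are the solutions of the wave equation $U_{tx}=0$. It is classical that recovering them from exact values on a closed curve leads to circle maps and small divisors; see Bourgin and Duffin (1939), John (1941) and Arnold (1961). In statistics, Diophantine approximation governs the boxcar deconvolution problem of Johnstone and Raimondo (2004). Our problem differs from theirs in two ways. No noise level is given on the curves, and the effective one has to be found. Moreover, observations away from the curves partly restore the frequencies that the small divisors suppress.

The purpose of this paper is to determine the resulting rates. For zeros along parallel lines, Theorems \ref{th:low} and \ref{th:up} give lower and upper bounds that agree up to a constant, and Corollary \ref{cor} evaluates them. In example \eqref{example} with $s=2$, the minimax risk is of order $\ln(N)/N$ for rational $\rho$ and equals $N^{-32/27+o(1)}$ for almost every $\rho$. Every exponent between $1$ and $32/27$ occurs for some $\rho$. Theorems \ref{th:low2} and \ref{th:up2} treat two curved branches, where hyperbolic dynamics gives the still faster rate $N^{-2s/(s+1)}$ up to logarithms.

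\section{Estimation Algorithm}

Write $\td{z}$ for the distance from $z$ to $\mathbb Z$, $e(z)=\exp(2\pi\mathrm i z)$, and $\|\cdot\|$ for the $L^2$-norm. Constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$ depend only on the fixed quantities in the assumptions, and $N$ is large. We use the following conditions.\medskip

\noindent{\bf Assumption A.1.} The $X_i$ are i.i.d.\ with a known density $h$ on $\TT^2$ that is bounded above and away from zero. They are independent of the sequence $\{\varepsilon_i\}$.\smallskip

\noindent{\bf Assumption A.2.} The sequence $\{\varepsilon_i\}$ is centered, stationary and Gaussian with unit variance, and its spectral density is bounded away from zero.\smallskip

\noindent{\bf Assumption A.3.} Let $2\le p\le\infty$, $1/2<s=s_1\le s_2$ and $A>0$, and let $\|\cdot\|_{s,p}$ be the norm of the periodic Besov space $B^s_{p,\infty}$. The function $U$ belongs to
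\[
\BB=\Big\{\beta_o+f(t)+g(x):\ |\beta_o|\le A,\ \textstyle\int f=\int g=0,\ \|f\|_{s_1,p}\le A,\ \|g\|_{s_2,p}\le A\Big\}.
\]

\noindent{\bf Assumption A.4.} The function $\sigma$ is continuous and $\sigma(t,x)\asymp d(t-x)$, where $d$ is the distance to a finite set $Z\subset\TT$ with $0\in Z$.

\begin{remark}
Assumption A.2 covers white noise, and also fractional Gaussian noise and fractionally differenced noise for every $\alpha\in(0,1)$. It implies that the covariance matrix of the errors is at least $cI$. The condition $0\in Z$ is arranged by shifting $x$, so that \eqref{example} corresponds to $Z=\{0,\rho\}$.
\end{remark}

Expand $f(t)=\sum_{k\ge1}\Rea(a_ke(kt))$ and $g(x)=\sum_{k\ge1}\Rea(b_ke(kx))$. Let $\mathcal E_0$ be the space of constants, and put
\[
\mathcal E_k=\{\Rea(ae(kt)+be(kx)):a,b\in\mathbb C\}\quad(k\ge1),\qquad \mathcal W_l=\mathcal E_0+\dots+\mathcal E_{2^l}.
\]
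At resolution $l\ge0$ we use inverse-variance weights with a floor:
\[
\tau_l=2^{-ls},\qquad w_l(z)=\frac1{d^2(z)+\tau_l^2},\qquad \langle u,u'\rangle_l=\iint u\,u'\,w_l(t-x)\,dt\,dx .
\]
The associated norm is $\|\cdot\|_{(l)}$. The spaces $\mathcal E_k$ are orthogonal for $\langle\cdot,\cdot\rangle_l$, because the weight depends on $t-x$ only.

The function $\sigma$ is not additive, since otherwise $\sigma(t,x)+\sigma(x,t)=\sigma(t,t)+\sigma(x,x)=0$ everywhere. Hence $\sigma^\circ=\sigma-\int\sigma\,dt-\int\sigma\,dx+\iint\sigma$ is not zero. The bounded function $\chi=\sigma^\circ/\|\sigma^\circ\|^2$ is orthogonal to all additive functions and has $\iint\chi\sigma=1$. Consequently $D_lu=w_l(t-x)u-\langle\sigma,u\rangle_l\,\chi$ satisfies
\begin{equation}\label{orth}
\iint\sigma\,D_lu=0,\qquad \iint u'\,D_lu=\langle u',u\rangle_l\quad\text{for every additive }u'.
\end{equation}

Fix a large constant $M$. Take disjoint sets of indices $\mathcal J_1,\dots,\mathcal J_L\subset\{1,\dots,N\}$ of sizes $n_l=\lceil M2^{l(s+1)}\rceil$, with $L$ as large as possible. Start from $\widetilde U_0=0$, and define $\widetilde U_l\in\mathcal W_l$ by
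\begin{equation}\label{step}
\langle\widetilde U_l-\widetilde U_{l-1},u\rangle_l=\frac1{n_l}\sum_{i\in\mathcal J_l}\big(y_i-\widetilde U_{l-1}(X_i)\big)\frac{D_lu(X_i)}{h(X_i)}\qquad\text{for all }u\in\mathcal W_l .
\end{equation}
This is one linear system of size at most four for each frequency. Let $\widetilde\beta_o,\widetilde a_k,\widetilde b_k$ be the coefficients of $\widetilde U_L$. The final estimator $\widehat U_N\in\mathcal W_L$ has constant term $\widetilde\beta_o$ and coefficients
\begin{equation}\label{est}
(\widehat a_k,\widehat b_k)=\begin{cases}(\widetilde a_k,\ \widetilde b_k),&k\in\mathcal K,\\ (\widetilde a_k+\widetilde b_k,\ 0),&k\notin\mathcal K,\end{cases}\qquad 1\le k\le2^L,
\end{equation}
where the set $\mathcal K$ is chosen in the next section.

\begin{remark}
Recursion \eqref{step} adapts the multilevel Monte Carlo method of Krieg (2019), itself a refinement of an algorithm of Wasilkowski and Wo\'zniakowski, to noisy data and to a norm that changes with the level. The first identity in \eqref{orth} enforces the orthogonality to $\sigma$ under which Kulik and Raimondo (2009) observed that long memory does not affect an empirical coefficient.
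\end{remark}

The minimax risk is $R_N=\inf_{\widehat U}\sup_{U\in\BB}\EE\|\widehat U-U\|^2$. By its \emph{exponent} we mean $\sup\{\gamma:R_N=O(N^{-\gamma})\}$.

\section{Asymptotic minimax rates: $\sigma(t,x)$ vanishing on parallel lines}

Let $I_j=\{k:2^j\le k<2^{j+1}\}$, and define
\[
\tau=N^{-\frac{s}{s+1}},\qquad \Delta_k=\max_{z\in Z}\td{kz},\qquad v_k=\frac1{N(k+\Delta_k^2/\tau)},\qquad V_j=\sum_{k\in I_j}v_k,
\]
\begin{equation}\label{rate}
r_N=\tau^2+\sum_{j\ge0}\min\{2^{-2js_2},\,V_j\}.
\end{equation}

\begin{theorem}\label{th:low}
Under Assumptions A.1--A.4, $R_N\ge c\tau^2$. If $p<\infty$, then $R_N\ge c\,r_N$.
\end{theorem}

\begin{remark}
The number $1/v_k$ is the information about the function $\cos2\pi kt-\cos2\pi kx$, which vanishes on the diagonal and has size at most $2\pi\Delta_k$ on the other lines. Its departure from its values on the lines supplies the term $Nk$. The values on the lines would supply infinite Fisher information, because $\sigma^{-2}$ is not integrable. The proof shows that the unresolved part of $f$ acts there as extra noise of size $\tau$, which leaves $N\Delta_k^2/\tau$.
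\end{remark}

\begin{lemma}\label{lem:var}
Let Assumptions A.1--A.4 hold and let $M$ be large enough. Then, uniformly in $U\in\BB$ and $1\le k\le 2^L$,
\[
\EE|\widetilde\beta_o-\beta_o|^2+\EE|\widetilde a_k+\widetilde b_k-a_k-b_k|^2\lesssim\frac\tau N,\qquad \EE|\widetilde b_k-b_k|^2\lesssim v_k+\frac\tau N .
\]
\end{lemma}

Thus $a_k+b_k$ is always estimated well, and the difficulty lies in dividing it between $f$ and $g$. We attempt the division only on those blocks where the variance is below the possible signal:
\begin{equation}\label{keep}
\mathcal K=\bigcup\{I_j:\ V_j\le2^{-2js_2}\}.
\end{equation}

\begin{theorem}\label{th:up}
Under the conditions of Lemma \ref{lem:var}, the estimator given by \eqref{est} and \eqref{keep} satisfies
\[
\sup_{U\in\BB}\EE\|\widehat U_N-U\|^2\le C\,r_N .
\]
In particular, $R_N\asymp r_N$ for $2\le p<\infty$.
\end{theorem}

To evaluate \eqref{rate}, recall that the \emph{type} $\nu\in[1,\infty]$ of an irrational $\rho$ is the supremum of the $\nu'$ such that $\td{k\rho}\le k^{-\nu'}$ for infinitely many $k$. Almost every $\rho$ has type $1$, and every type occurs. For $s>1$, put $\eta=(2s+1)/(s+1)$ and
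\begin{equation}\label{gam}
\gamma_0(s)=\max\Big\{\frac{\eta s}{s+1},\ \frac{2s(\eta+1)}{4s+1}\Big\},\qquad
\gamma_1(s,\nu)=\max\Big\{\frac{\eta s}{s+\nu},\ \frac{\eta+2\nu}{2\nu+1}\Big\},
\end{equation}
with $\gamma_1(s,\infty)=1$. Set $\gamma(s,\nu)=\min\{\gamma_0(s),\gamma_1(s,\nu)\}$. One checks that $1<\gamma_0(s)<2s/(s+1)$, and that $\gamma(s,\nu)>1$ for finite $\nu$.

\begin{corollary}\label{cor}
Let Assumptions A.1--A.4 hold with $s_1=s_2=s$ and $2\le p\le\infty$.
\begin{enumerate}
\item[(i)] If $s<1$, then $R_N\asymp N^{-2s/(s+1)}$ for every $Z$.
\item[(ii)] If $s\ge1$ and all points of $Z$ are rational, in particular if $Z=\{0\}$, then $R_N\asymp\ln(N)/N$.
\item[(iii)] If $s>1$ and $Z=\{0,\rho\}$ with $\rho$ irrational of type $\nu$, then $R_N$ has exponent $\gamma(s,\nu)$. If $\nu=1$, then $R_N=N^{-\gamma_0(s)+o(1)}$.
\item[(iv)] For almost every $Z$ with a given number $|Z|\ge3$ of points, $R_N=N^{-2s/(s+1)+o(1)}$.
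\end{enumerate}
\end{corollary}

\begin{remark}
The proof of Theorem \ref{th:up} uses only that the errors are independent of the design and have $\EE\varepsilon_i^2\le1$. The estimator is therefore adaptive with respect to $\alpha$. It does use $s_1$ and $s_2$.
\end{remark}

\begin{remark}
Unlike the rate in Benhaddou and Liu (2022), the rate \eqref{rate} also depends on the smoother component. Let $Z=\{0,\rho\}$ with $\rho$ of finite type $\nu$. Then $V_j\lesssim N^{-\eta}2^{j(2\nu'+1)}$ for every $\nu'>\nu$, and so $r_N\asymp N^{-2s/(s+1)}$ as soon as $s_2>(2\nu+1)s$. For $s>1$ this is strictly faster than the rate in Corollary \ref{cor}(iii).
\end{remark}

\section{Asymptotic minimax rates: $\sigma(t,x)$ vanishing on two curves}

In this section $p=\infty$ and $s_1=s_2=s>1$, and Assumption A.4 is replaced by the following.\medskip

\noindent{\bf Assumption A.5.} The function $\sigma$ is continuous and $\sigma(t,x)\asymp\min_{n=1,2}\td{x-\varphi_n(t)}$, where $\varphi_1,\varphi_2$ are orientation-preserving $C^\infty$ diffeomorphisms of $\TT$.

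\begin{theorem}\label{th:low2}
Under Assumptions A.1--A.3 and A.5, $R_N\ge cN^{-2s/(s+1)}$.
\end{theorem}

Start on the first curve, move to the second keeping $t$ fixed, and return to the first keeping $x$ fixed. This changes $t$ by the circle map
\[
T=\varphi_1^{-1}\circ\varphi_2 .
\]
We call $T$ \emph{hyperbolic} if it has periodic points and $(T^q)'\ne1$ at each of them, where $q$ is their common period. In this case an additive function is controlled by its values on the curves, with only a logarithmic loss.

\begin{lemma}\label{lem:stab}
Let $T$ be hyperbolic. Let $u$ be additive with Lipschitz constant $\Lambda$, and put $u_n(t)=u(t,\varphi_n(t))$. Then, for all small $\delta>0$,
\[
\|u\|_\infty\lesssim\ln(1/\delta)\max_{n=1,2}\|u_n\|_\infty+\Lambda\delta .
\]
\end{lemma}

Accordingly, take $\delta=(M\ln(N)/N)^{s/(s+1)}$ with $M$ large, and a finite $\delta$-net of $\BB$ in the uniform norm, contained in $\BB$. Let $\overline U_N$ be an element $U'$ of the net that minimizes
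\begin{equation}\label{cheb}
\max\Big\{|y_i-U'(X_i)|:\ \min_{n=1,2}\td{x_i-\varphi_n(t_i)}\le\delta\Big\},
\end{equation}
where an empty maximum is zero.

\begin{theorem}\label{th:up2}
Let Assumptions A.1--A.3 and A.5 hold.
\begin{enumerate}
\item[(i)] If $T$ is hyperbolic, then $\sup_{U\in\BB}\EE\|\overline U_N-U\|^2\le CN^{-2s/(s+1)}\ln^5(N)$. Hence $R_N$ has exponent $2s/(s+1)$.
\item[(ii)] If the rotation number of $T$ is irrational of finite type $\nu$, then $R_N$ has exponent $\gamma(s,\nu)$.
\item[(iii)] If some iterate of $T$ is the identity, then $R_N\asymp\ln(N)/N$.
\end{enumerate}
\end{theorem}

\begin{remark}
Fix a small $b>0$, and for $b<a<1-b$ let
\[
\sigma(t,x)=|\sin\pi(x-t)\,\sin\pi(x-t-a-b\sin2\pi t)| .
\]
Then $T(t)=t+a+b\sin2\pi t$ is Arnold's family. Case (i) holds on an open dense set of $a$, and case (ii) on a set of positive measure; see Arnold (1961) and de Melo and van Strien (1993, Chapter I). Since $\gamma_0(s)<2s/(s+1)$, the minimax exponent is discontinuous in $a$ on a set of positive measure. Theorem \ref{th:up2} does not cover the remaining maps, which have a rotation number of infinite type, or a non-hyperbolic periodic orbit and infinite order.
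\end{remark}

\section{Proofs}

We take $\|f\|_{s,p}=\|f\|_p+\sup_{y>0}y^{-s}\omega_{\lfloor s\rfloor+1}(f,y)_p$, with the usual modulus of smoothness. The following facts are standard (DeVore and Lorentz (1993)). Here $p\ge2$, $Q\ge1$, the $f_j$ are trigonometric polynomials of degree less than $2^{j+1}$, and $n>s$ is an integer:
\begin{gather}
\textstyle\sum_{k\ge Q}|a_k|^2\lesssim Q^{-2s}\|f\|_{s,p}^2,\label{B1}\\
\textstyle\|\sum_jf_j\|_{s,p}\lesssim\sup_j2^{js}\|f_j\|_p,\label{B2}\\
\|f\|_{s,p}\lesssim Q^s\|f\|_p+Q^{s-n}\|f^{(n)}\|_p.\label{B3}
\end{gather}
Throughout, $K=\lceil N^{1/(s+1)}\rceil$, so that $K\asymp N\tau$ and $K^{-s}\asymp\tau$. The lower bounds rest on a form of Assouad's lemma (see Tsybakov (2009)).

\begin{lemma}\label{lem:assouad}
Let $\psi_1,\dots,\psi_n$ be orthonormal in $L^2(\TT^2)$. Let $\Omega\subset\{\pm1\}^n$ be a nonempty set such that, for each $k$, at least half of its elements remain in $\Omega$ when their $k$th sign is flipped. For each $\omega\in\Omega$, take a prior on $\BB$ under which $\iint U\psi_k=\omega_k\theta_k$ for all $k$, and let $P_\omega$ be the resulting law of the data. If the total variation distance between $P_\omega$ and $P_{\omega'}$ is at most $1/2$ whenever $\omega,\omega'\in\Omega$ differ in one sign, then $R_N\ge\frac14\sum_k\theta_k^2$.
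\end{lemma}

\noindent{\bf Proof.} Put $\widehat\theta_k=\iint\widehat U\psi_k$. If $\omega,\omega'$ differ in the $k$th sign only, then
\[
\EE_\omega(\widehat\theta_k-\omega_k\theta_k)^2+\EE_{\omega'}(\widehat\theta_k-\omega'_k\theta_k)^2\ge2\theta_k^2\int\min(dP_\omega,dP_{\omega'})\ge\theta_k^2 .
\]
There are at least $|\Omega|/4$ such pairs. Average over $\Omega$ and apply Bessel's inequality. $\Box$\medskip

\noindent{\bf Proof of the bound $R_N\ge c\tau^2$ in Theorems \ref{th:low} and \ref{th:low2}.} Under either A.4 or A.5, the set $\{x:\sigma(t,x)\le y\}$ has measure at most $Cy$, for all $t$ and $y>0$. It follows that $\int\sigma^{-2}\II(\sigma>y)\,dx\lesssim1/y$. Take a smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$, and let
\[
U_\omega(t,x)=\kappa\tau\sum_{k=0}^{K-1}\omega_k\psi(Kt-k),\qquad\omega\in\{\pm1\}^K .
\]
By \eqref{B3} with $Q=K$, these functions lie in $\BB$ when $\kappa$ is small.

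Fix $k$, and consider the design points with $t_i\in[k/K,(k+1)/K]$. The probability that one of them has $\sigma(X_i)\le c_1\tau$ is at most $Cc_1N\tau/K$, which is below $1/4$ for a small fixed $c_1$. Outside this event, A.2 bounds the conditional Kullback divergence caused by flipping $\omega_k$ by
\[
C\kappa^2\tau^2\sum\sigma^{-2}(X_i)\,\II(\sigma(X_i)>c_1\tau),
\]
where the sum is over the same points. The expectation of this quantity is $\lesssim\kappa^2\tau^2N/(K\tau)\lesssim\kappa^2$. By Pinsker's and Jensen's inequalities, the total variation distance is at most $1/4+C\kappa\le1/2$. Lemma \ref{lem:assouad} with $\theta_k=\kappa\tau K^{-1/2}$ gives the claim. $\Box$\medskip

For the second term of \eqref{rate} we hide the signal near the lines behind a random function of $t$. Fix an integer $m>s+1$, and put
\[
\|\Psi\|_*^2=K\tau^{-2}\big(\|\Psi\|^2+K^{-2m}\|\Psi^{(m)}\|^2\big),\qquad \phi_k(t,x)=\cos2\pi kx-\cos2\pi kt,\qquad d_i=d(t_i-x_i).
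\]

\begin{lemma}\label{lem:hide}
Under A.1 and A.4, for every $k\ge1$ there is a smooth function $\Psi$ on $\TT$, depending on the design, such that
\[
\EE\Big[\|\Psi\|_*^2+\sum_{i=1}^N\frac{(\phi_k(X_i)-\Psi(t_i))^2}{d_i^2}\Big]\lesssim\frac1{v_k}.
\]
\end{lemma}

\noindent{\bf Proof.} The pairs $(t_i,d_i)$ are i.i.d.\ with a bounded density, so the $d_i$ are almost surely positive and distinct. Let $z_i\in Z$ be nearest to $t_i-x_i$, and let $p_i=\phi_k(t_i,t_i-z_i)$. Then $|p_i|\le2\pi\Delta_k$ and $|\phi_k(X_i)-p_i|\le\min(2,2\pi kd_i)$. Therefore
\begin{equation}\label{h1}
\EE\sum_i\frac{(\phi_k(X_i)-p_i)^2}{d_i^2}\lesssim N\int_0^\infty\min(y^{-2},k^2)\,dy=2Nk .
\end{equation}

We now fit the values $p_i$, using narrower bumps for more precise observations. Let $\lambda_i=K^{-1}(d_i/\tau)^{1/(2m)}$. Call $i$ \emph{isolated} if $d_i\le\tau$ and there is no $i'$ with $d_{i'}<d_i$ and $\td{t_{i'}-t_i}\le\lambda_i$. If $i$ and $i'$ are isolated and $d_{i'}<d_i$, then $\td{t_{i'}-t_i}>\lambda_i\ge(\lambda_i+\lambda_{i'})/2$. So the arcs of length $\lambda_i$ centered at the isolated $t_i$ are disjoint. Take a smooth $\zeta$ supported in $[-1/2,1/2]$ with $0\le\zeta\le\zeta(0)=1$. Let $\Psi(t)=p_i\zeta((t-t_i)/\lambda_i)$ on these arcs, and $\Psi=0$ elsewhere. Since $K\lambda_i\le1$ for isolated $i$,
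\begin{equation}\label{h2}
\EE\|\Psi\|_*^2\lesssim\frac{\Delta_k^2}{\tau^2}\,\EE\sum_{d_i\le\tau}(K\lambda_i)^{1-2m}\lesssim\frac{N\Delta_k^2}{\tau^2}\int_0^\tau(y/\tau)^{-1+\frac1{2m}}dy\lesssim\frac{N\Delta_k^2}\tau .
\end{equation}

The difference $p_i-\Psi(t_i)$ is zero for isolated $i$, and is at most $4\pi\Delta_k$ in absolute value for the others. Given $X_i$ with $d_i\le\tau$, the probability that $i$ is not isolated is $\lesssim Nd_i\lambda_i$. Hence
\begin{equation}\label{h3}
\EE\sum_i\frac{(p_i-\Psi(t_i))^2}{d_i^2}\lesssim N\Delta_k^2\Big[\int_\tau^\infty\frac{dy}{y^2}+\frac NK\int_0^\tau(y/\tau)^{\frac1{2m}}\frac{dy}y\Big]\lesssim\frac{N\Delta_k^2}\tau .
\end{equation}
The lemma follows from \eqref{h1}--\eqref{h3}. $\Box$\medskip

\noindent{\bf Proof of Theorem \ref{th:low}, second term.} Let $p<\infty$. Let $\{\mathsf e_n\}_{n\in\mathbb Z}$ be the real orthonormal trigonometric basis, with $\mathsf e_n$ of frequency $|n|$. With i.i.d.\ standard normal $\xi_n$, independent of everything else, set
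\[
G(t)=\tau K^{-1/2}\sum_{n\in\mathbb Z}\big(1+(2\pi n/K)^{2m}\big)^{-1/2}\xi_n\mathsf e_n(t).
\]
The Kullback divergence between the laws of $G+\Psi$ and $G$ is $\|\Psi\|_*^2/2$. The Gaussian variables $G(t)$ and $G^{(m-1)}(t)$ have variances $\lesssim\tau^2$ and $\lesssim\tau^2K^{2m-2}$. So \eqref{B3}, with $Q=K$ and $n=m-1$, gives $\EE\|G\|_{s,p}\lesssim1$. Fix $\kappa_0>0$ so small that the event $\mathcal G=\{\kappa_0\|G\|_{s,p}\le A/4\}$ has probability at least $7/8$.

Fix $J$, and for $k\in I_j$ with $j\le J$ put $\theta_k^2=\kappa^2v_k\min\{1,2^{-2js_2}/V_j\}$. Then
\begin{equation}\label{amp}
\theta_k^2\le\kappa^2v_k,\qquad\sum_{k\in I_j}\theta_k^2=\kappa^2\min\{2^{-2js_2},V_j\}.
\end{equation}
Let $\Omega_j$ be the set of sign vectors on $I_j$ for which $\|\sum_{k\in I_j}\omega_k\theta_k\cos2\pi k\cdot\|_p\le C\kappa2^{-js_2}$. By Khintchine's and Markov's inequalities, $\Omega_j$ contains at least three quarters of all sign vectors when $C=C(p)$ is large. Thus $\Omega=\prod_{j\le J}\Omega_j$ is as required in Lemma \ref{lem:assouad}. For $\omega\in\Omega$, the function $F_\omega=\sqrt2\sum_k\omega_k\theta_k\cos2\pi k\cdot$ satisfies $\|F_\omega\|_{s_1,p}+\|F_\omega\|_{s_2,p}\lesssim\kappa$, by \eqref{B2}. Consider
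\[
U(t,x)=F_\omega(x)-F_\omega(t)+\kappa_0G(t).
\]
On $\mathcal G$, and for small $\kappa$, this function lies in $\BB$, with the mean of $\kappa_0G$ serving as $\beta_o$. Its inner product with $\psi_k=\sqrt2\cos2\pi kx$ is $\omega_k\theta_k$. Our prior is its law given $\mathcal G$.

First leave $G$ unconditioned, and fix the design. Flipping $\omega_k$ adds $\vartheta\phi_k(X_i)$ to $y_i$, where $\vartheta=\pm2\sqrt2\theta_k$. The same change results from adding $\vartheta\Psi/\kappa_0$ to $G$ and $\vartheta(\phi_k(X_i)-\Psi(t_i))/\sigma(X_i)$ to $\varepsilon_i$. By A.2, A.4 and the data processing inequality, the conditional Kullback divergence is at most $C\theta_k^2$ times the bracket in Lemma \ref{lem:hide}. Its average over the design is $\lesssim\theta_k^2/v_k\le\kappa^2$. For small $\kappa$, independent of $J$ and $N$, the total variation distance is therefore at most $1/4$.

Conditioning on $\mathcal G$ moves each of the two laws by at most $1/8$. Lemma \ref{lem:assouad} and \eqref{amp} give $R_N\ge\frac14\kappa^2\sum_{j\le J}\min\{2^{-2js_2},V_j\}$. Let $J\to\infty$. $\Box$\medskip

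The upper bound requires the following description of the weighted norms.

\begin{lemma}\label{lem:norm}
For all $l\ge0$ we have $\int w_l\asymp1/\tau_l$, and
\begin{equation}\label{sup}
\sup_{t,x}\,w_l(t-x)u^2(t,x)\lesssim\tau_l^{-1}\|u\|_{(l)}^2\qquad(u\in\mathcal E_k,\ k\ge0).
\end{equation}
If $k\ge1$ and $u=\Rea(ae(kt)+be(kx))$, then
\begin{equation}\label{coerc}
\|u\|_{(l)}^2\gtrsim\tau_l^{-1}|a+b|^2+\big(\min\{k,\tau_l^{-1}\}+\tau_l^{-1}\Delta_k^2\big)|b|^2 .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} The first claim is a direct integration, and it gives \eqref{sup} for $k=0$. For $k\ge1$, put $\Phi(z)=ae(kz)+b$. Then $u=\Rea(e(kx)\Phi(t-x))$ and $\|u\|_{(l)}^2=\frac12\int w_l|\Phi|^2$. For some phase $y_0$,
\[
|\Phi(z)|^2=(|a|-|b|)^2+4|a||b|\sin^2\pi(kz+y_0).
\]
Now $|\sin\pi y|\asymp\td y$, and on any interval the function $\td y$ is at least half of its maximum on at least a quarter of the interval. So $\sup_I|\Phi|^2\lesssim|I|^{-1}\int_I|\Phi|^2$ for every interval $I$, with an absolute constant. Since $w_l$ varies by a bounded factor on intervals of length $\tau_l$, we obtain
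\begin{equation}\label{point}
w_l(z)|\Phi(z)|^2\lesssim\tau_l^{-1}\|u\|_{(l)}^2\qquad\text{for all }z,
\end{equation}
which implies \eqref{sup}.

For $z\in Z$, \eqref{point} reads $|\Phi(z)|^2\lesssim\tau_l\|u\|_{(l)}^2$. We have $\Phi(0)=a+b$ and $\Phi(z)-e(kz)\Phi(0)=b(1-e(kz))$, which yields the terms of \eqref{coerc} containing $|a+b|$ and $\Delta_k$. Finally, let $I=[0,\max\{1/k,\tau_l\}]$. On this interval $w_l\ge|I|^{-2}/2$ and $\sup_I|\Phi|=|a|+|b|$. Hence $\|u\|_{(l)}^2\gtrsim|b|^2/|I|$, which is the remaining term. $\Box$\medskip

\noindent{\bf Proof of Lemma \ref{lem:var}.} Let $S=U-\widetilde U_{l-1}$, and let $u\in\mathcal E_k$ with $0\le k\le2^l$. Condition on all the errors and on the design points of the earlier batches. The summands in \eqref{step} are then independent. By \eqref{orth}, each has mean
\[
\iint(S+\varepsilon_i\sigma)D_lu=\langle S,u\rangle_l ,
\]
whatever the value of $\varepsilon_i$. So $\langle\widetilde U_l-U,u\rangle_l$ is an average of conditionally independent centered terms, and
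\[
\EE\langle\widetilde U_l-U,u\rangle_l^2\lesssim\frac1{n_l}\,\EE\iint(S^2+\sigma^2)\big(w_l^2u^2+\langle\sigma,u\rangle_l^2\big).
\]
Here $\sigma^2w_l\lesssim1$, which also gives $\langle\sigma,u\rangle_l^2\lesssim\|u\|_{(l)}^2$, and $\|S\|^2\le2\|S\|_{(l)}^2$. Together with \eqref{sup}, this shows that
\begin{equation}\label{one}
\EE\langle\widetilde U_l-U,u\rangle_l^2\le\frac{C_1}{n_l}\|u\|_{(l)}^2\big(1+\tau_l^{-1}\EE\|S\|_{(l)}^2\big),
\end{equation}
where $C_1$ does not depend on $M$.

Put $E_l=\tau_l^{-1}\EE\|\widetilde U_l-U\|_{(l)}^2$. Since $w_l\le4^sw_{l-1}$, the last factor in \eqref{one} is at most $1+8^sE_{l-1}$. By \eqref{B1}, the part of $U$ with frequencies above $2^l$ has squared $\|\cdot\|_{(l)}$-norm $\lesssim2^{-2ls}\int w_l\lesssim\tau_l$. Sum \eqref{one} over $\langle\cdot,\cdot\rangle_l$-orthonormal bases of $\mathcal E_0,\dots,\mathcal E_{2^l}$, which have at most $5\cdot2^l$ elements in all. As $n_l\tau_l\ge M2^l$, we get
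\[
E_l\le C+\frac{5C_1}M\,(1+8^sE_{l-1}).
\]
Take $M\ge10\cdot8^sC_1$. Because $E_0\le\|U\|^2\lesssim1$, the sequence $E_l$ is bounded.

At the last level, $n_L\asymp N$ and $\tau_L\asymp\tau$. By \eqref{one}, the component of $\widetilde U_L-U$ in each $\mathcal E_k$, $k\le2^L$, has expected squared $\|\cdot\|_{(L)}$-norm $\lesssim1/N$. Lemma \ref{lem:norm} converts this into the stated bounds. $\Box$\medskip

\noindent{\bf Proof of Theorem \ref{th:up}.} In both cases of \eqref{est}, $\widehat a_k+\widehat b_k=\widetilde a_k+\widetilde b_k$. So the squared error at frequency $k\le 2^L$ is $\lesssim|\widetilde a_k+\widetilde b_k-a_k-b_k|^2+|\widehat b_k-b_k|^2$. Lemma \ref{lem:var} and \eqref{B1} give
\[
\EE\|\widehat U_N-U\|^2\lesssim2^{-2Ls}+\frac{2^L\tau}N+\sum_{k\in\mathcal K}v_k+\sum_{k\notin\mathcal K}|b_k|^2 .
\]
The first two terms are of order $\tau^2$, because $2^L\asymp K$. By \eqref{keep} and \eqref{B1}, block $I_j$ contributes $\lesssim\min\{2^{-2js_2},V_j\}$ to the last two. $\Box$\medskip

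\noindent{\bf Proof of Corollary \ref{cor}.} We first prove the four statements for $r_N$, which settles the case $p<\infty$.

\emph{(i) and (ii).} Always $V_j\le1/N$, so $r_N\lesssim\tau^2+\ln(N)/N$. If the points of $Z$ have a common denominator $q$, then $v_k=1/(Nk)$ for multiples $k$ of $q$. Hence $V_j\gtrsim1/N$ once $2^j\ge q$, and $r_N\gtrsim\ln(N)/N$.

\emph{(iii).} Here $\Delta_k=\td{k\rho}$ and $v_k=(Nk+N^\eta\Delta_k^2)^{-1}$. Define
\[
H(Q)=\min\{Q^{-2s},\ Q^2N^{-\eta},\ Q^{1/2}N^{-(\eta+1)/2}\},\qquad S_N=\sup_{q\ge1}\min\{q^{-2s},v_q\}.
\]
The maximum of $H$ over $Q\ge1$ is $N^{-\gamma_0}$, and it is attained at $Q=N^{\gamma_0/(2s)}$. We claim that
\begin{equation}\label{sandwich}
N^{-\gamma_0}+S_N\lesssim r_N\lesssim(N^{-\gamma_0}+S_N)\ln N .
\end{equation}

For the lower bound, note that $r_N\ge\min\{Q^{-2s},\sum_{k\le Q}v_k\}$ for every $Q\ge1$. This gives $r_N\ge S_N$. Next take $Q=N^{\gamma_0/(2s)}$ and $\lambda=\max\{2/Q,(QN^{1-\eta})^{1/2}\}$. Then $\lambda\le1$, since $\gamma_0/(2s)<1/(s+1)<\eta-1$. Some arc of length $\lambda$ contains at least $Q\lambda$ of the points $k\rho$, $0\le k\le Q$. Taking differences, we find at least $Q\lambda/2$ integers $k\in[1,Q]$ with $\Delta_k\le\lambda$. Each has $v_k\ge(2N^\eta\lambda^2)^{-1}$. So $\sum_{k\le Q}v_k\ge QN^{-\eta}/(4\lambda)\gtrsim H(Q)$, and $r_N\gtrsim N^{-\gamma_0}$.

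For the upper bound, we sum the small divisors in blocks, as do Johnstone and Raimondo (2004). Let $Q=2^j$. Dirichlet's theorem provides coprime $a,q$ with $1\le q\le4Q$ and $|q\rho-a|\le1/(4Q)$. Thus $|k\rho-ka/q|\le1/(2q)$ for $k\in I_j$. If $\td{ka/q}=n/q$ with $n\ge1$, then $\Delta_k\ge n/(2q)$, and each such $n$ arises from at most $10Q/q$ elements of $I_j$. These $k$ contribute to $V_j$ at most
\[
\frac{CQ}q\sum_{n\ge1}\frac1{NQ+N^\eta n^2/q^2}\lesssim\min\{Q^2N^{-\eta},\ Q^{1/2}N^{-(\eta+1)/2}\}.
\]
The other elements of $I_j$ are $k=nq$ with $Q/q\le n<2Q/q$. For them $\Delta_k=n\Delta_q$, so $v_k\le v_q/n$, and their total contribution is $\lesssim v_q$. Since $Q\ge q/4$, it follows that $\min\{Q^{-2s},V_j\}\lesssim H(Q)+S_N$. The blocks with $2^j>N$ contribute $O(N^{-2s})$ to $r_N$, and $\tau^2\le N^{-\gamma_0}$. This proves \eqref{sandwich}.

It remains to find the exponent of $S_N$. For $\nu'>0$,
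\begin{equation}\label{single}
\max_{y\ge1}\ \min\{y^{-2s},\ (Ny)^{-1},\ N^{-\eta}y^{2\nu'}\}=N^{-\gamma_1(s,\nu')},
\end{equation}
and the maximum is attained at $y=N^\mu$, where $\mu=\min\{\eta/(2s+2\nu'),(\eta-1)/(2\nu'+1)\}$. If $\nu'>\nu$, then $\Delta_q\gtrsim q^{-\nu'}$ for all $q$, and so $S_N\lesssim N^{-\gamma_1(s,\nu')}$. If $\nu'<\nu$, then $\Delta_q\le q^{-\nu'}$ for infinitely many $q$, and so $S_N\gtrsim N^{-\gamma_1(s,\nu')}$ along $N=\lceil q^{1/\mu}\rceil$. Let $\nu'\to\nu$, and use $S_N\le1/N$ when $\nu=\infty$. This shows that $S_N$ has exponent $\gamma_1(s,\nu)$, and by \eqref{sandwich} $r_N$ has exponent $\gamma(s,\nu)$.

For $\nu'=1$, the geometric mean of the last two entries in \eqref{single} is $y^{1/2}N^{-(\eta+1)/2}$. So the minimum there is at most $H(y)$, and $\gamma_1(s,1)\ge\gamma_0(s)$. When $\nu=1$, \eqref{sandwich} therefore gives $r_N=N^{-\gamma_0+o(1)}$.

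\emph{(iv).} Let the nonzero points of $Z$ be independent and uniform, and let $0<a<1$. There are at least two such points, so $\EE\Delta_k^{-2a}$ is finite, and it does not depend on $k$. Hence, for almost every $Z$, we have $\sum_kk^{a-2}\Delta_k^{-2a}<\infty$ for all rational $a\in(0,1)$. Since $v_k\le N^{-1}(\tau/\Delta_k^2)^a$,
\[
r_N\lesssim\tau^2+\sum_{k\le2K}v_k\lesssim\tau^2+N^{-1}\tau^aK^{2-a}\lesssim\tau^2N^{1-a}.
\]
Let $a\to1$.

Finally, let $p=\infty$. The upper bounds still follow from Theorem \ref{th:up}, and the lower bounds in (i) and (iv) from $R_N\ge c\tau^2$. For (ii) and (iii), use the embedding $B^{s+1/p'}_{p',\infty}\subset B^s_{\infty,\infty}$ with $2\le p'<\infty$. By Theorem \ref{th:low}, $R_N$ is at least a constant times the value of $r_N$ for smoothness $s+1/p'$. This proves (ii). For (iii), let $p'\to\infty$ and use the continuity of \eqref{gam} in $s$. $\Box$\medskip

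\noindent{\bf Proof of Lemma \ref{lem:stab}.} Write $u(t,x)=f_0(t)+g_0(x)$, $F=g_0\circ\varphi_1$ and $B=\max_n\|u_n\|_\infty$. Then $F\circ T-F=u_2-u_1$, so $\|F\circ T^q-F\|_\infty\le2qB$.

The fixed points of $T^q$ are isolated, hence finitely many. They cut $\TT$ into $T^q$-invariant arcs, each with one repelling and one attracting endpoint. Under $T^q$, the distance to the repelling endpoint grows geometrically near that endpoint, the middle of the arc is crossed in a bounded number of steps, and the distance to the attracting endpoint then decays geometrically. So a point at distance at least $\delta$ from the repelling endpoint comes within $\delta$ of the attracting one in $O(\ln(1/\delta))$ steps.

Within distance $\delta$ of either endpoint, $F$ varies by $O(\Lambda\delta)$. Therefore the oscillation of $F$ on each closed arc, and hence that of $g_0$ on $\TT$, is $\lesssim B\ln(1/\delta)+\Lambda\delta$. The identity $u(t,x)=u_1(t)+g_0(x)-g_0(\varphi_1(t))$ finishes the proof. $\Box$\medskip

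\noindent{\bf Proof of Theorem \ref{th:up2}.} \emph{(i).} Cut $\TT$ into $Q=\lceil\delta^{-1/s}\rceil$ equal arcs, so that $N\delta/Q\ge\frac12M\ln N$. Consider the event that, for each arc and each $n=1,2$, some $X_i$ has $t_i$ in the arc and $\td{x_i-\varphi_n(t_i)}\le\delta$. It fails with probability at most $2Q\exp(-cN\delta/Q)\le N^{-2}$ when $M$ is large. Since $\BB$ is bounded, the failure contributes $O(N^{-2})$ to the risk, and we work on the event.

Let $u=\overline U_N-U$ and $\delta_*=\delta(1+\max_i|\varepsilon_i|)$. At an element of the net within $\delta$ of $U$, criterion \eqref{cheb} is $\lesssim\delta_*$. Hence $|u(X_i)|\lesssim\delta_*$ at all the points that enter \eqref{cheb}. As $s>1$, the function $u$ has a bounded Lipschitz constant. So for each $n$, every arc contains a point where $|u_n|\lesssim\delta_*$.

Composition with a smooth diffeomorphism is bounded on $B^s_{\infty,\infty}$, so $\|u_n\|_{s,\infty}\lesssim1$. By Whitney's inequality, on any $2m$ consecutive arcs $u_n$ is within $CQ^{-s}\le C\delta$ of a polynomial of degree less than $m$. Taking the above point in every second arc gives $m$ nodes, at least $1/Q$ apart, at which this polynomial is $O(\delta_*)$. By Lagrange's formula it is $O(\delta_*)$ on all $2m$ arcs. Thus $\|u_n\|_\infty\lesssim\delta_*$, and Lemma \ref{lem:stab} gives $\|u\|_\infty\lesssim\delta_*\ln N$. Finally, $\EE\max_i\varepsilon_i^2\lesssim\ln N$ under any dependence. The risk is therefore $\lesssim\delta^2\ln^3N\lesssim\tau^2\ln^5N$, and Theorem \ref{th:low2} identifies the exponent.

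\emph{(ii) and (iii).} In both cases there is a $C^\infty$ diffeomorphism $\Theta$ of $\TT$ with $\Theta\circ T=\Theta+\rho$, where $\rho$ is the rotation number of $T$. In case (ii), this is the theorem of Herman (1979) and Yoccoz (1984): an orientation-preserving $C^\infty$ circle diffeomorphism whose rotation number is irrational of finite type is $C^\infty$-conjugate to the rotation. In case (iii), $\rho$ is rational, and if $T^q$ is the identity we may take $\Theta=q^{-1}\sum_{n=0}^{q-1}T^n$, computed with a lift of $T$ to $\mathbb R$.

Change variables to $t'=\Theta(t)$ and $x'=\Theta(\varphi_1^{-1}(x))$. Additivity and A.1 are preserved, and the $L^2$-norm is replaced by an equivalent one. The two curves become $x'=t'$ and $x'=t'+\rho$, so A.4 holds with $Z=\{0,-\rho\}$. After the components are recentered, the image of $\BB$ lies between two classes of the same form with different radii. The conclusions of Corollary \ref{cor} do not depend on the radius, and its parts (iii) and (ii) give the two claims. $\Box$

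\end{document}
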